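\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Eh}{\hat{\mathbb E}}
\newcommand{\Ff}{{\mathcal F}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Worst-case reduction error and an anomalous Kramers law]{Worst-case model reduction error of linear multiscale diffusions with uncertain noise and an anomalous Kramers law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we compute the worst-case pathwise error of the reduced model of a linear slow-fast diffusion whose noise coefficient is only known to lie in a compact set. We consider a scalar output and fast variables that start at rest. We assume a non-degeneracy condition on the noise, and a regularity condition which, for semialgebraic uncertainty sets, holds for almost every stable fast drift matrix. We show that the G-expectation of the squared maximal error is $\varrho\eps\,(2\log\eps^{-1}+(\kappa+o(1))\log\log\eps^{-1})$, with explicit constants $\varrho>0$ and $\kappa\in(0,1]$. This follows from a Kramers-type law: the smallest mean time in which the output of a G-Ornstein--Uhlenbeck process reaches $x$ worst-case standard deviations is $x^{-\kappa+o(1)}e^{x^2/2}$. For known noise, $\kappa=1$. We prove that $\kappa<1$ if the slowest fast mode is a single damped oscillation and no admissible covariance dominates the others on its plane. The worst case then requires feedback, since deterministic time-dependent coefficients only achieve the exponent $0$. We illustrate the results with two solvable examples. In the first, $\kappa$ is the squared damping ratio, so that every value in $(0,1)$ occurs.
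\end{abstract}

\maketitle

\section{Introduction}

Reduced models of multiscale systems are obtained by eliminating fast variables, and the noise that drives these variables is seldom known accurately. Bouanani, Hartmann and Kebiri \cite{BHK} proposed to treat the noise coefficient as an arbitrary adapted process with values in a compact set, which amounts to driving the system by a G-Brownian motion \cite{DHP,Peng}. They judge the reduced model by the largest expected deviation from the full one, and they study its convergence to zero. Here we ask how large the worst pathwise deviation is, and whether it can be produced without observing the state of the system.

\subsection*{A sharp worst-case analysis of the reduction error}

For a linear system with scale separation $\eps$, the error is governed by the extremes of a G-Ornstein--Uhlenbeck process over a time of order $1/\eps$. If the noise is known and acts directly on the output, excursions to $x$ standard deviations occur at a rate of order $xe^{-x^2/2}$. The power of $x$ depends neither on the dimension nor on the drift matrix.

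We show that this universality is lost under uncertainty. Under assumptions (A1) and (A2) below, the worst-case rate is $x^{\kappa+o(1)}e^{-x^2/2}$, where $\kappa$ is an explicit average over the slowest modes of the fast drift. The reason is the following. A large excursion builds up over a time of order $\log x$. If the slowest mode oscillates, the most harmful covariance depends on the time that is left until the peak, and that time has to be estimated while the excursion grows. Each doubling of the amplitude then costs a constant factor in probability, and these factors multiply to a power of $x$. We construct a feedback scenario that does the estimation and prove that no scenario has a better exponent.

\subsection*{Existing work}

Averaging for two-scale G-SDE was established by Hu and Wang \cite{HW}, and invariant and ergodic expectations of G-diffusions were studied in \cite{HLWZ}. Rare events have been treated on the logarithmic scale: see \cite{GJ} for large deviations of G-SDE and \cite{CF} for exit problems with controlled drift and diffusion. That scale detects $\varrho$ but not $\kappa$. For known coefficients, prefactors are provided by the theory of Gaussian extremes \cite{Pickands,Piterbarg} and by formulae of Eyring--Kramers type \cite{BR,GSV}. Anomalous exponents are known in a different regime, namely for small-ball probabilities of controlled martingales \cite{AZ,KPV}. We are not aware of an earlier result on the Kramers prefactor under covariance uncertainty in the absence of a dominating covariance.

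Our proofs borrow two devices from sequential analysis: likelihood ratios indexed by the location of the peak \cite{SY}, and the method of mixtures \cite{RS}. The logarithmic cost of learning the peak time is reminiscent of the logarithmic regret in adaptive design \cite{LR}.

\subsection*{Outline of the article}

Section \ref{sec:slowfast} introduces the system and a motivating example. The main results are stated and proved in Section \ref{sec:main}. Section \ref{sec:ex} contains two examples, and Section \ref{sec:sum} a summary. Appendix \ref{app:avg} records an equidistribution lemma, and Appendix \ref{app:reg} gives sufficient conditions for the regularity assumption.

\section{Slow-fast system}\label{sec:slowfast}

As in \cite{BHK}, we consider slow variables $R\in\R^{n_s}$ and fast variables $U\in\R^n$ with
\begin{equation}\label{full}
\begin{aligned}
dR_t&=\big(A_{11}R_t+\eps^{-1/2}A_{12}U_t+B_1\alpha_t\big)dt+C_{1,t}\,dW_t,\\
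dU_t&=\big(\eps^{-1/2}A_{21}R_t+\eps^{-1}A_{22}U_t+\eps^{-1/2}B_2\alpha_t\big)dt+\eps^{-1/2}C_{2,t}\,dW_t.
\end{aligned}
\end{equation}
The matrix $A:=A_{22}$ is Hurwitz, $R_0$ is fixed, and $U_0=0$. With $F=A_{12}A_{22}^{-1}$, the reduced model is
\begin{equation}\label{red}
d\bar R_t=\big(\bar A\bar R_t+(B_1-FB_2)\alpha_t\big)dt+(C_{1,t}-FC_{2,t})\,dW_t,\qquad \bar R_0=R_0,
\end{equation}
where $\bar A=A_{11}-FA_{21}$. The control $\alpha$ is the same in both models. It is progressively measurable and bounded by a fixed constant, and all estimates are uniform in $\alpha$.

The coefficient $C=(C_1;C_2)$ is only known to lie in a compact set $\Theta\subset\R^{(n_s+n)\times m}$. A \emph{scenario} is a filtered probability space with a Brownian motion $W$ and a progressively measurable $\Theta$-valued process $C$. It is \emph{deterministic} if $C$ is a non-random function of time. The G-expectation $\Eh$ is the supremum of the expectations over all scenarios. Our lower bounds only use scenarios adapted to $W$, so the results also hold with the convention of \cite{DHP}.

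\subsection{The pathwise error as a quantity of interest}\label{sec:motiv}

Given $T>0$ and an output vector $\ell\in\R^{n_s}$, we study
\[
\cE^\eps=\sup_{t\le T}\big|\ell\cdot(R_t-\bar R_t)\big|^2 .
\]
Put $c=F^T\ell$. To see what can happen, let $|c|=1$ and let the fast system be a damped oscillator,
\begin{equation}\label{osc}
A=\begin{pmatrix}-\gamma&\omega\\-\omega&-\gamma\end{pmatrix},\qquad \gamma,\omega>0 .
\end{equation}
Suppose it is driven by a scalar noise of unit strength and unknown direction, so that $C_2$ ranges over the unit circle. Let $\mathsf d=\gamma/\sqrt{\gamma^2+\omega^2}$ be the damping ratio. Our results show that, in each of the following cases, the expectation of $\cE^\eps$ has the form $\varrho'\eps\,(2\log\eps^{-1}+(\kappa'+o(1))\log\log\eps^{-1})$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $\varrho'$ & $\kappa'$\\
\hline
constant direction of largest variance & $(1+\mathsf d)/(4\gamma)$ & $1$\\
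worst deterministic scenario & $1/(2\gamma)$ & $0$\\
worst scenario & $1/(2\gamma)$ & $\mathsf d^2$\\
\hline
\end{tabular}
\end{center}

Thus time dependence changes the first term of the error, and feedback changes the second.

\section{Asymptotics of the quantity of interest}\label{sec:main}

In this section we first treat the fast process alone and then return to (\ref{full}). The letter $K$ denotes positive constants that may change from line to line and do not depend on $x$, $\eps$ or the scenario.

\subsection*{The fast process and its slowest modes}

Let $\cS=\{C_2C_2^T: C\in\Theta\}$ and
\[
M_t=\int_0^tC_{2,s}\,dW_s,\qquad Y_t=\int_0^te^{(t-s)A}\,dM_s,
\]
so that $d\langle M\rangle_t=\Sigma_t\,dt$ with $\Sigma_t\in\cS$. We write $|\zeta|_\Sigma^2=\zeta\cdot\Sigma\zeta$ and
\[
h(\zeta)=\max_{\Sigma\in\cS}|\zeta|^2_\Sigma,\qquad p_\zeta(s)=e^{sA^T}\zeta,\qquad p=p_c,\qquad \varrho=\int_0^\infty h(p(s))\,ds .
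\]
The number $\varrho$ is the worst-case variance of $c\cdot Y_t$ as $t\to\infty$. We assume:
\begin{itemize}
\item[(A1)] $h(c)>0$, and $h$ does not vanish identically on any nonzero $A^T$-invariant subspace.
\end{itemize}
The second part is controllability. It can always be arranged by restricting $Y$ to the subspace in which it moves.

By the Jordan decomposition there are $\gamma>0$, an integer $\nu\ge0$, and a real vector $z_*\neq0$, which is a combination of eigenvectors of $A^T$ with eigenvalues of real part $-\gamma$, such that
\begin{equation}\label{jordan}
\lim_{s\to\infty}\Big|\frac{p(s)}{a(s)}-O_sz_*\Big|=0,\qquad a(s)=(1+s)^\nu e^{-\gamma s},\qquad O_s=e^{s(A^T+\gamma I)} .
\end{equation}
The closure $\Pi$ of the orbit $\{O_sz_*\}$ is a torus, possibly a point, and $0\notin\Pi$. The flow $O_s$ has a unique invariant probability measure $\pi$ on $\Pi$. The span $E$ of $\Pi$ is $A^T$-invariant, and $p_z(s)=e^{-\gamma s}O_sz$. We have $\dim E=1$ if the slowest mode seen by $c$ is a pure decay, and $\dim E=2$ if it is a single damped oscillation.

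\subsection*{The exponent}

Let $\cS(\zeta)$ be the set of maximisers in the definition of $h(\zeta)$, and put
\[
N(\zeta)=\max_{\Sigma\in\cS(\zeta)}|A^T\zeta|_\Sigma^2 .
\]
Fix a Borel selection $\Sigma(\zeta)\in\cS(\zeta)$ that attains this maximum and is constant on rays. Define
\begin{equation}\label{defJ}
J(\zeta)=-A^T\zeta\cdot\Sigma(\zeta)\zeta-\int_0^\infty p_\zeta''\cdot\Sigma(p_\zeta)p_\zeta\,ds .
\end{equation}
The functions $h$, $N$ and $J$ are homogeneous of degree two. We call $z\in E\setminus\{0\}$ \emph{regular} if $h|_E$ is differentiable at $z$ and $N\colon\R^n\to\R$ is continuous at $z$. Our second assumption is:
\begin{itemize}
\item[(A2)] $\pi$-almost every $z\in\Pi$ is regular.
\end{itemize}
It holds if $\dim E=1$, if $\dim E=2$ and $\Theta$ is finite, and, for any semialgebraic $\Theta$, for almost every $A$; see Appendix \ref{app:reg}. The exponent is
\begin{equation}\label{kappa}
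\kappa=\frac1{2\gamma}\int_\Pi\frac{N(z)}{J(z)}\,\pi(dz).
\end{equation}
Lemma \ref{lem:J} shows that it is well defined and lies in $(0,1]$.

\subsection*{Worst-case exit time and reduction error}

Let $\tau_x=\inf\{t\ge0:|c\cdot Y_t|\ge x\sqrt\varrho\}$.

\begin{theorem}\label{thm:exit}
Assume \textup{(A1)} and \textup{(A2)}. For every $\eta>0$ and all sufficiently large $x$:
\begin{enumerate}
\item[(i)] in every scenario, $\PP(\tau_x\le t)\le(1+t)\,x^{\kappa+\eta}e^{-x^2/2}$ for all $t\ge0$;
\item[(ii)] in some scenario, $\PP(\tau_x>t)\le2\exp\big(-t\,x^{\kappa-\eta}e^{-x^2/2}\big)$ for all $t\ge0$.
\end{enumerate}
In particular, the infimum of $\E\tau_x$ over all scenarios is $x^{-\kappa+o(1)}e^{x^2/2}$. If $\kappa<1$, the same statements hold within the class of deterministic scenarios, with $\kappa$ replaced by $0$.
\end{theorem}

\begin{theorem}\label{thm:err}
Assume \textup{(A1)} and \textup{(A2)}. Then, as $\eps\to0$,
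\[
\Eh(\cE^\eps)=\varrho\,\eps\Big(2\log\frac1\eps+(\kappa+o(1))\log\log\frac1\eps\Big).
\]
If $\kappa<1$, the supremum of $\E(\cE^\eps)$ over deterministic scenarios has the same expansion with $\kappa$ replaced by $0$.
\end{theorem}

\begin{proposition}\label{prop:crit}
Assume \textup{(A1)} and \textup{(A2)}. If $\dim E=1$, then $\kappa=1$. If $\dim E=2$, then $\kappa=1$ if and only if a single $\Sigma\in\cS$ satisfies $|z|_\Sigma^2=h(z)$ for all $z\in E$.
\end{proposition}

\subsection*{The cost of a timing error}

Call $z\in\Pi$ \emph{typical} if $z$ is regular and $p_z(s)$ is regular for almost every $s>0$. By (A2) and Fubini's theorem, almost every $z$ is typical.

If $\Sigma\in\cS(\zeta)$, then $h-|\cdot|_\Sigma^2$ has a minimum at $\zeta$. Hence
\begin{equation}\label{env}
(h\circ p_\zeta)'=2\,p_\zeta'\cdot\Sigma(p_\zeta)p_\zeta\quad\text{almost everywhere.}
\end{equation}
For the same reason, if $z$ is regular and $w\in E$, then $w\cdot\Sigma z$ has the same value for all $\Sigma\in\cS(z)$. By compactness, if $z$ is regular, $\Sigma_j\in\cS$ and $|z|^2_{\Sigma_j}\to h(z)$, then
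\begin{equation}\label{stab}
w\cdot\Sigma_jz\to w\cdot\Sigma(z)z\quad(w\in E),\qquad \limsup_j|A^Tz|^2_{\Sigma_j}\le N(z).
\end{equation}
This applies in particular to $\Sigma_j=\Sigma(\zeta_j)$ with $\zeta_j\to z$.

For $\zeta\in\R^n$, $\lambda\ge1$ and a measurable path $(\Sigma_s)_{r\le s\le r'}$ in $\cS$, put
\begin{equation}\label{defG}
\begin{aligned}
G(\delta)&=\frac{\lambda^2}2\int_r^{r'}\Big(h\big(p_\zeta(s+\delta/\lambda)\big)-\big|p_\zeta(s+\delta/\lambda)\big|^2_{\Sigma_s}\Big)ds\ \ge0,\\
V&=\int_r^{r'}|p_\zeta'(s)|^2_{\Sigma_s}\,ds .
\end{aligned}
\end{equation}
Thus $G(\delta)$ measures the variance that the path wastes if the peak is shifted by $\delta/\lambda$.

\begin{lemma}\label{lem:G}
Let $z\in\Pi$ be typical, let $0\le r<r'$ be such that $p_z(r)$ and $p_z(r')$ are regular, and let $L,\Gamma>0$. As $\zeta\to z$ and $\lambda\to\infty$,
\[
G''(\delta)=J(p_z(r))-J(p_z(r'))-V+o(1),\qquad V\le\int_r^{r'}N(p_z)\,ds+o(1),
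\]
uniformly over almost all $\delta\in[0,L]$ and all paths with $\min_{[0,L]}G\le\Gamma$.
\end{lemma}

\begin{proof}
The derivative $G'$ is locally Lipschitz. With $q=p_\zeta(\cdot+\delta/\lambda)$, (\ref{env}) gives, for almost every $\delta$,
\[
G''(\delta)=\big[q'\cdot\Sigma(q)q\big]_r^{r'}-\int_r^{r'}\big(|q'|^2_{\Sigma_s}+q''\cdot\Sigma_sq\big)ds .
\]
Take any sequence of data as in the statement. Since $\min G\le\Gamma$, the nonnegative functions $h(p_z(s))-|p_z(s)|^2_{\Sigma_s}$ tend to zero in $L^1$, and hence almost everywhere along a subsequence. Apply (\ref{stab}) at the two endpoints and, with dominated convergence and Fatou's lemma, under the integrals. Comparison with (\ref{defJ}) gives both claims.
\end{proof}

\begin{lemma}\label{lem:J}
Let $\cD(z)=J(z)-\int_0^\infty N(p_z)\,ds$. For typical $z\in\Pi$, the function $s\mapsto\cD(p_z(s))$ is nonincreasing on the set of $s\ge0$ for which $p_z(s)$ is regular, and
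\begin{equation}\label{Jbd}
1/K\le\int_0^\infty N(p_z)\,ds\le J(z)\le K
\end{equation}
with $K$ independent of $z$. Either $\kappa=1$ and $\cD=0$ almost everywhere, or $0<\kappa<1$ and $\cD>0$ almost everywhere.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:G} with $\zeta=z$ and $\Sigma_s=\Sigma(p_z(s))$. Here $G\ge0=G(0)$ on $\R$, so the limit of $G''$ is nonnegative. This limit is $\cD(p_z(r))-\cD(p_z(r'))$, which proves the monotonicity. Letting $r'\to\infty$ gives $\cD(z)\ge0$.

The last bound in (\ref{Jbd}) is clear. For the first, let $f=\sqrt{h\circ p_z}$. By (\ref{env}) and the Cauchy--Schwarz inequality, $|f'|^2\le N(p_z)$ almost everywhere. By (A1) and compactness of $\Pi$ we have $\sup_{s\ge0} f\ge1/K$, while $f(s)\le Ke^{-\gamma s}$. So $f$ drops by a fixed amount within a fixed time, and $\int|f'|^2\ge1/K$. It also follows that $\kappa>0$.

Since $J(p_z(s))=\cD(p_z(s))+\int_s^\infty N(p_z)$, for each $S>0$ and almost every $z$ we have
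\[
\int_0^S\frac NJ(p_z(s))\,ds\le\log\frac{J(z)}{J(p_z(S))},
\]
with equality if and only if $\cD(p_z(S))=\cD(z)$. The $\pi$-integrals of the two sides are $2\gamma\kappa S$ and $2\gamma S$. Hence $\kappa\le1$, with equality if and only if $\cD=0$ almost everywhere. Finally, $\{\cD=0\}$ is forward invariant under $O_s$ up to null sets, so by ergodicity it has measure $0$ or $1$.
\end{proof}

\subsection*{Upper bound on the exit rate}

In the proofs of Theorems \ref{thm:exit} and \ref{thm:err} we rescale $\ell$ so that $\varrho=1$. This does not change $\kappa$. Put
\[
v(s)=\int_s^\infty h(p(r))\,dr,\qquad \cH(s,y)=x\,p(s)\cdot y-\frac{x^2}2v(s).
\]
Then $\cH(0,y)=x^2/2$ whenever $c\cdot y=x$. For a fixed peak time $b$, It\^o's formula gives
\begin{equation}\label{dH}
d\,\cH(b-t,Y_t)=x\,p(b-t)\cdot dM_t-\frac{x^2}2h(p(b-t))\,dt .
\end{equation}
For a step size $S>0$ we write
\begin{equation}\label{grid}
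z_k=\frac{p(kS)}{a(kS)},\qquad\lambda_k=x\,a(kS),\qquad k_*=\max\{k:\lambda_0,\dots,\lambda_k\ge\log x\}.
\end{equation}
Then $k_*\sim(\gamma S)^{-1}\log x$ and $\lambda_k\le e^{\gamma S}\lambda_{k+1}$. We always take $S$ outside the countable exceptional set of Lemma \ref{lem:avg}. It will be large for the upper bound and small for the lower bound.

\begin{proof}[Proof of Theorem \ref{thm:exit}\,\textup{(i)}]
We only use that $M$ is a continuous martingale whose covariance rate lies in $\cS$. Adding the zero matrix to $\cS$ changes none of $h$, $N$, $J$. We may therefore set $M_t=Y_t=0$ for $t\le0$.

\emph{Step 1: change of measure.} Let $M$ be any such martingale on $[t',1]$, where $t'\le0$, and let $\theta\in[t',1]$ be a stopping time. For $\zeta$ in a bounded set, $\lambda\ge L\ge1$ and $\delta\in[0,L]$, put
\[
\Lambda(\delta)=\lambda\int_{t'}^\theta p_\zeta(\delta/\lambda-t)\cdot dM_t-\frac{\lambda^2}2\int_{t'}^\theta h\big(p_\zeta(\delta/\lambda-t)\big)\,dt .
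\]
Let $d\Q/d\PP$ be the stochastic exponential of $\lambda\int_{t'}^{\cdot} p_\zeta(-t)\cdot dM_t$ at time $\theta$. Up to time $\theta$, $d\tilde M_t=dM_t-\lambda\Sigma_tp_\zeta(-t)\,dt$ defines a $\Q$-martingale. Completing the square gives
\begin{equation}\label{tilt}
e^{\Lambda(\delta)}=\frac{d\Q}{d\PP}\,\exp\Big(X(\delta)-\tfrac12\langle X(\delta)\rangle-G(\delta)\Big).
\end{equation}
Here $G$ is given by (\ref{defG}) for the time-reversed covariance path on $[-\theta,-t']$, and
\[
X(\delta)=\lambda\big(p_\zeta(\delta/\lambda)-\zeta\big)\cdot\Xi,\qquad\Xi=\int_{t'}^\theta e^{-tA}\,d\tilde M_t .
\]
The bracket of $\Xi$ is bounded independently of $t'$, so $\Xi$ has uniform Gaussian tails under $\Q$. Since $|X(\delta)|\le KL|\Xi|$ and $G\ge0$,
\begin{equation}\label{apriori}
\E\sup_{\delta\in[0,L]}e^{\Lambda(\delta)}\le\E^\Q e^{KL|\Xi|}\le K_L .
\end{equation}
Conditioning on an event in $\Ff_{t'}$ preserves our class of martingales. Hence (\ref{apriori}), and the bounds of Step 2, also hold conditionally on $\Ff_{t'}$.

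\emph{Step 2: one stage.} Take $t'=-S$, $\theta=0$ and $L=\lceil e^{\gamma S}\rceil$, and let
\[
\mu(\zeta,\lambda)=\sup_M\ \E\sum_{j=0}^{L-1}\ \sup_{\delta\in[j,j+1]}e^{\Lambda(\delta)}\ \le LK_L .
\]
We claim that, if $z\in\Pi$ is typical and $p_z(S)$ is regular, then
\begin{equation}\label{stage}
\limsup_{\zeta\to z,\ \lambda\to\infty}\mu(\zeta,\lambda)\le K_0\exp\int_0^S\frac N{2J}(p_z(s))\,ds,
\end{equation}
where $K_0$ depends neither on $z$ nor on $S$.

Choose $S=r_0>\dots>r_l=0$ with all $p_z(r_i)$ regular. Put
\[
J_i=J(p_z(r_i)),\qquad N_i=\int_{r_i}^{r_{i-1}}N(p_z)\,ds,\qquad X_i=\int_{-r_{i-1}}^{-r_i}p_\zeta'(-t)\cdot d\tilde M_t .
\]
Let $G_i$ and $V_i=\langle X_i\rangle$ be the quantities (\ref{defG}) on $[r_i,r_{i-1}]$. Let $b_i$ be the smallest minimiser of $G_i$ on $[0,L]$, and let $D_i=(J_i-J_{i-1}-V_i)^+$. All of these are $\Ff_{-r_i}$-measurable. Consider the event
\[
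\Omega_\Gamma=\{|\Xi|\le\Gamma\text{ and }G_i(b_i)\le\Gamma\text{ for all }i\}.
\]
By (\ref{tilt}), its complement contributes at most $L\,\E^\Q[e^{KL|\Xi|}(1_{|\Xi|>\Gamma}+e^{-\Gamma})]$ to $\mu$. This tends to zero as $\Gamma\to\infty$, uniformly in $\zeta$, $\lambda$ and $M$.

On $\Omega_\Gamma$ we use Lemma \ref{lem:G}, Taylor's formula at $b_i$, and the inequalities $G_i\ge0$ and $G_i'(b_i)(\delta-b_i)\ge0$. They give, for $\delta\in[0,L]$,
\[
G_i(\delta)\ge\tfrac12D_i(\delta-b_i)^2-o(1),\qquad V_i\le N_i+o(1),
\]
with deterministic error terms. Moreover $X(\delta)=\delta\sum X_i+o(1)$ and $\langle X(\delta)\rangle=\delta^2\sum V_i+o(1)$ on $\Omega_\Gamma$. So the exponent on the right of (\ref{tilt}) is at most $\Psi_l(\delta)+\frac12J_0L^2+o(1)$, where
\[
\Psi_i(\delta)=-\tfrac12J_0\delta^2+\sum_{j=1}^i\Big(\delta X_j-\tfrac12\delta^2V_j-\tfrac12D_j(\delta-b_j)^2\Big).
\]
By (\ref{Jbd}) and homogeneity, $J_0L^2\le K$. The function $\Psi_i$ is a concave parabola with curvature $\hat J_i:=-\Psi_i''\ge J_i$. Let $\Phi_i=\max_{\R}e^{\Psi_i}$, so that $\Phi_0=1$. As $\hat J_l\ge J(z)\ge1/K$, we have $\sum_j\sup_{[j,j+1]}e^{\Psi_l}\le K\Phi_l$. These constants do not depend on $S$.

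To estimate $\Phi_i$, drop the term with $D_i$ and express the maximum of a Gaussian function by its integral:
\[
\Phi_i\le\Big(\frac{\hat J_{i-1}+V_i}{2\pi}\Big)^{1/2}\int_\R e^{\Psi_{i-1}(\delta)}\,e^{\delta X_i-\delta^2V_i/2}\,d\delta .
\]
The last factor has conditional $\Q$-mean one. Hence, for any $\eta'>0$,
\[
\E^\Q\big[\Phi_i\,1_{V_i\le N_i+\eta'}\,\big|\,\Ff_{-r_{i-1}}\big]\le\Phi_{i-1}\Big(1+\frac{N_i+\eta'}{J_{i-1}}\Big)^{1/2}.
\]
Iterating, and letting $\eta'\to0$ and $\Gamma\to\infty$, we bound the left side of (\ref{stage}) by $K_0\exp\sum_iN_i/(2J_{i-1})$. Since $J(p_z(\cdot))$ is monotone on the regular times and bounded away from zero on $[0,S]$, refining the partition proves (\ref{stage}).

\emph{Step 3: chaining the stages.} Fix $t_0\ge0$, and put $I_*=[t_0,t_0+1/\lambda_{k_*}]$ and $t_k=t_0-kS$. For $0\le k\le k_*$, divide $I_*$ into consecutive cells of length $1/\lambda_k$, the last one possibly shorter, and let
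\[
Z_k=\sum_{\text{cells }I\text{ of level }k}\ \sup_{b\in I}e^{\cH(b-t_k,Y_{t_k})} .
\]
There is one cell of level $k_*$. Since $\cH(\cdot,0)\le0$, (\ref{dH}) and (\ref{apriori}) with $L=1$ give $\E Z_{k_*}\le K$.

Let $I$ be a cell of level $k+1$ with left endpoint $t_0+r$, and write its points as $b=t_0+r+\delta/\lambda_k$. Then $\delta\in[0,L]$. By (\ref{dH}), the increment of $\cH(b-t,Y_t)$ over $[t_{k+1},t_k]$ is $\Lambda(\delta)$, with $\zeta=p_{z_k}(r)$, $\lambda=\lambda_k$ and time shifted by $t_k$. Each unit interval in $\delta$ meets at most three cells of level $k$. Therefore
\[
\E Z_k\le3\mu_k\,\E Z_{k+1},\qquad\mu_k=\sup_{0\le r\le1/\log x}\mu\big(p_{z_k}(r),\lambda_k\big).
\]
By (\ref{stage}) and Lemma \ref{lem:avg}, applied to $\log(3\mu_k)$, we obtain, uniformly in $t_0$ and in the scenario,
\[
\E Z_0\le x^{\kappa+\log(3K_0)/(\gamma S)+o(1)} .
\]

Let $\theta$ be the point of $I_*$ nearest to $\tau_x$. If $\tau_x\in I_*$ and $c\cdot Y_{\tau_x}=x$, then $\sup_{b\in I_*}\cH(b-\theta,Y_\theta)\ge x^2/2$. By (\ref{apriori}), applied to each cell of level $0$ on the time interval $[t_0,\theta]$, this event has probability at most $Ke^{-x^2/2}\,\E Z_0$. Replacing $M$ by $-M$ covers the level $-x$. The interval $[0,t]$ is covered by at most $1+te^{\gamma S}\log x$ windows $I_*$. Taking $S$ large proves (i).

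\emph{Step 4: deterministic scenarios.} Suppose $\kappa<1$, and restrict the supremum in $\mu$ to deterministic covariance paths. In Step 2 take $l=1$. Now $V_1$, $D_1$ and $b_1$ are deterministic, so
\[
\E^\Q\Phi_1=\Big(\frac{\hat J_1}{2\pi}\Big)^{1/2}\int_\R e^{-J_0\delta^2/2-D_1(\delta-b_1)^2/2}\,d\delta\le\Big(\frac{\hat J_1}{J_0+D_1}\Big)^{1/2}.
\]
If $G_1(b_1)\le\Gamma$, Lemmas \ref{lem:G} and \ref{lem:J} give $\hat J_1\le J(z)+o(1)$ and $J_0+D_1\ge J(z)-N_1-o(1)$. Thus (\ref{stage}) holds with the integral replaced by
\[
f_S(z)=\frac12\log\frac{J(z)}{J(z)-\int_0^SN(p_z)\,ds}.
\]
The denominator is at least $\max\{\cD(z),J(p_z(S))\}$. Hence $0\le f_S\le K+\gamma S$, and $f_S(z)$ is bounded in $S$ whenever $\cD(z)>0$. By Lemma \ref{lem:J} this is the case almost everywhere, so $S^{-1}\int f_S\,d\pi\to0$. Step 3 now gives (i) with exponent $0$.
\end{proof}

\subsection*{A nearly worst scenario}

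The scenario keeps a clock $\sigma_t$, which is its estimate of the time left until the peak. It uses the covariance $\Sigma(p(\sigma_t))$ and corrects the clock at regular intervals. The corresponding most likely path is $x\,u(\sigma_t)$, where
\[
u(s)=\int_0^\infty e^{rA}\,\Sigma(p(s+r))\,p(s+r)\,dr .
\]
We have $u'=-Au-\Sigma(p)p$ almost everywhere, and $|u|+|u'|\le Ka$ on $[0,\infty)$. By (\ref{env}), $p'\cdot u=-\frac12h(p)$. Hence the derivative of $r\mapsto\cH(s+r,xu(s))$ vanishes at $0$, and for $y=xu(s)+\xi$ Taylor's formula gives
\begin{equation}\label{taylor}
\cH(s+r,y)-\cH(s,y)=x\big(p(s+r)-p(s)\big)\cdot\xi-x^2\int_0^r(r-r')\,j(s,r')\,dr',
\end{equation}
where
\[
j(s,r)=-p''(s+r)\cdot u(s)-p'(s+r)\cdot\Sigma(p(s+r))\,p(s+r).
\]
Note that $j(s,0)=J(p(s))$.

We also need to know how this path meets the threshold. We have $c\cdot u(0)=1$, and $c\cdot u(s)\le\sqrt{v(s)}$ by the Cauchy--Schwarz inequality. Moreover $c\cdot u'(s)\to-\frac12h(c)<0$ as $s\to0$. So there is $s_0\in(0,1)$ with
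\begin{equation}\label{transv}
c\cdot u(s)\le1-s/K\ \text{ on }[0,1],\qquad c\cdot u(s)\ge1+|s|/K\ \text{ on }[-s_0,0].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exit}\,\textup{(ii)}]
Fix $S\in(0,\frac12]$ and a bounded continuous function $\varphi\colon\R^n\to\R$. Constants may now depend on both.

\emph{Step 1: one attempt.} The clock starts at $s_*=2\gamma^{-1}\log x$, which exceeds $k_*S$ for large $x$, and runs down at unit speed. By a Borel selection, choose $C_t\in\Theta$ with $\Sigma_t=\Sigma(p(\sigma_t))$. Put
\[
d\tilde M_t=dM_t-x\,\Sigma_t\,p(\sigma_t)\,dt .
\]
For $k=k_*,\dots,1$, let $t_k$ be the first time at which the clock reaches $kS$. At that time it is reset to $kS+\delta_k/\lambda_k$. Here $\delta_{k_*}=0$, and for $k<k_*$ the number $\delta_k$ is $\varphi(z_k)X_k$ truncated to $[-\sqrt{\lambda_k},\sqrt{\lambda_k}]$, with
\[
X_k=\frac1{a(kS)}\int_{t_{k+1}}^{t_k}p'(\sigma_t)\cdot d\tilde M_t .
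\]
For large $x$, a reset moves the clock by at most $(\log x)^{-1/2}\le S/2$. After $t_1$ the clock runs down to $-s_0$ and the attempt ends. Its duration is at most $K\log x$, and $C$ is adapted to $W$.

Let $\Q$ have the density process $\cL$, the stochastic exponential of $x\int p(\sigma)\cdot dM$. By (\ref{dH}), for $t\ge t_1$,
\begin{equation}\label{logL}
\log\cL_t=\cH(\sigma_t,Y_t)-\cH(s_*,0)-\sum_{k=1}^{k_*-1}\Delta_k,
\end{equation}
where $\Delta_k$ is the jump of $\cH(\sigma_t,Y_t)$ at $t_k$. Also $\cH(s_*,0)\to0$.

\emph{Step 2: the gain from a reset.} Under $\Q$, the process $\tilde M$ is the integral of $C_2$ against a Brownian motion. Given $\Ff_{t_{k+1}}$, the clock is deterministic on $[t_{k+1},t_k)$. So $X_k$ is conditionally a centred Gaussian variable with variance
\[
\int_0^{S+\delta_{k+1}/\lambda_{k+1}}N(p_{z_k}(s))\,ds\le K .
\]
The deviation $\xi_t=Y_t-xu(\sigma_t)$ starts at $o(1)$ and solves $d\xi=A\xi\,dt+d\tilde M$ between resets. Its jump at $t_k$ is at most $K|\delta_k|$. Resets are at least $S/2$ apart, and $e^{tA}$ is a strict contraction in a suitable norm. By induction, every $\Q$-moment of $\xi_{t_k-}$, of $\xi_{t_k}$, and of the supremum $\xi^*$ of $|\xi|$ from $t_1$ to the end of the attempt, is bounded uniformly in $k$ and $x$.

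Between resets, $d(p'(\sigma)\cdot\xi)=p'(\sigma)\cdot d\tilde M$. Thus $p'(kS)\cdot\xi_{t_k-}/a(kS)=X_k+X_k^-$, where $X_k^-$ is $\Ff_{t_{k+1}}$-measurable. Now (\ref{taylor}) gives
\[
\Delta_k=\delta_k(X_k+X_k^-)-\tfrac12\delta_k^2\,j_k+O\big(\delta_k^2\,|\xi_{t_k-}|/\lambda_k\big),
\]
where $j_k$ is an average of $j(kS,r)/a(kS)^2$ over values $|r|\le\lambda_k^{-1/2}$. The $j_k$ are bounded, so the $\Delta_k$ are bounded in $L^2(\Q)$. By conditional symmetry, $\E^\Q[\delta_kX_k^-]=0$.

Suppose that $x\to\infty$ and $z_k\to z$, with $z$ typical. Then $j_k\to J(z)$ uniformly, by (\ref{stab}) and dominated convergence. Since $N$ is continuous at regular points, the conditional variance of $X_k$ tends uniformly to $N_S(z)=\int_0^SN(p_z)\,ds$. Therefore
\[
\E^\Q\Delta_k\to N_S(z)\big(\varphi(z)-\tfrac12\varphi(z)^2J(z)\big).
\]
Lemma \ref{lem:avg}, applied to $-\E^\Q\Delta_k$ with $\Delta_0=0$, yields
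\begin{equation}\label{gain}
\liminf_{x\to\infty}\frac{\E^\Q\sum_k\Delta_k}{\log x}\ge\kappa_{S,\varphi}:=\frac1{\gamma S}\int_\Pi N_S\,\big(\varphi-\tfrac12\varphi^2J\big)\,d\pi .
\end{equation}
As $S\to0$, $N_S/S\to N$ in $L^1(\pi)$. Choosing $\varphi$ close to $1/J$ in $L^2(\pi)$ and then $S$ small, we make $\kappa_{S,\varphi}>\kappa-\eta/2$.

\emph{Step 3: reaching the threshold.} Let $\theta$ be the first time in the attempt, from $t_1$ on, at which $c\cdot Y=x$, and let $\theta=\infty$ if there is none. The event $\Omega'=\{\xi^*\le\sqrt x\}$ has $\Q$-probability tending to one. On $\Omega'$, for large $x$, (\ref{transv}) shows that $c\cdot Y=x\,c\cdot u(\sigma)+c\cdot\xi$ is below $x$ at time $t_1$ and above $x$ at the end. Hence $\theta<\infty$, and $|\sigma_\theta|\le K\xi^*/x$, again by (\ref{transv}). Applying (\ref{taylor}) with $s=\sigma_\theta$ and $r=-s$, we get
\[
\cH(\sigma_\theta,Y_\theta)\le\tfrac12x^2+K(\xi^*)^2\quad\text{on }\Omega' .
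\]
The sum $\sum_k\Delta_k$ has $L^2(\Q)$-norm at most $K\log x$, so conditioning on $\Omega'$ changes its mean by $o(\log x)$. By Jensen's inequality, (\ref{logL}) and (\ref{gain}),
\[
P_x:=\PP(\theta<\infty)\ge\E^\Q\big[\cL_\theta^{-1}1_{\Omega'}\big]\ge\Q(\Omega')\,e^{-\E^\Q[\log\cL_\theta\mid\Omega']}\ge x^{\kappa_{S,\varphi}-o(1)}e^{-x^2/2}.
\]

\emph{Step 4: repetition.} Divide time into blocks of length $K\log x$ and make one attempt in each, using only the increments of $W$ in that block. Suppose a block starts from $Y=y$. If the attempt is constructed from $\pm W$, then in that block $Y_t=e^{tA}y\pm Y_t'$, where $Y'$ has the law of the attempt started at zero. Since
\[
\max_\pm|c\cdot e^{tA}y\pm c\cdot Y'_t|\ge|c\cdot Y_t'|,
\]
one of the two signs reaches the threshold with probability at least $P_x/2$. Choose that sign as a Borel function of $y$. Then $\PP(\tau_x>t)\le(1-P_x/2)^{\lfloor t/(K\log x)\rfloor}$, which implies (ii).

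For $\varphi=0$ the scenario is deterministic and $\kappa_{S,\varphi}=0$. This gives (ii) for deterministic scenarios. The statements about $\E\tau_x$ follow by integrating (i) and (ii).
\end{proof}

\subsection*{Back to the slow-fast system}

\begin{proof}[Proof of Theorem \ref{thm:err}]
Write $\|\cdot\|$ for the supremum norm on $[0,T]$, and let $Y^\eps_t=\eps^{-1/2}\int_0^te^{(t-s)A/\eps}\,dM_s$. Integration by parts and variation of constants give
\[
\sqrt\eps\,\|Y^\eps\|\le K\|M\|,\qquad \int_0^tY^\eps_s\,ds=A^{-1}\big(\eps Y_t^\eps-\sqrt\eps\,M_t\big),
\]
and $\|U-Y^\eps\|\le K\sqrt\eps\,(1+\|R\|)$. By (\ref{full}) and (\ref{red}), the process $w=R-\bar R-\sqrt\eps\,FU$ solves $w'=\bar Aw+\sqrt\eps\,\bar AFU$ with $w_0=0$. Gronwall's inequality gives $\|w\|\le K\sqrt\eps\,\|\int_0^\cdot U\,ds\|$, and so
\begin{equation}\label{approx}
\|R-\bar R-\sqrt\eps\,FY^\eps\|\le K\eps\,(1+\|M\|+\|R\|).
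\end{equation}
Both $\|M\|$ and $\|\bar R\|$ are bounded in $L^2$, uniformly in the scenario. By (\ref{approx}), so is $\|R\|$ for small $\eps$. Hence the left side of (\ref{approx}) is $O(\eps)$ in $L^2$.

Brownian scaling identifies $(Y^\eps_{\eps t})$ with $(Y_t)$ and preserves the class of scenarios. Let $\lambda=\log(T/\eps)$ and $Y^*=\sup_{t\le T/\eps}|c\cdot Y_t|$, and put $x_\pm^2=2\lambda+(\kappa\pm2\eta)\log\lambda$. By Theorem \ref{thm:exit}\,(i), in every scenario,
\[
\E(Y^*)^2\le x_+^2+Ke^\lambda\int_{x_+}^\infty x^{1+\kappa+\eta}e^{-x^2/2}\,dx\le x_+^2+K\lambda^{-\eta/2}.
\]
By Theorem \ref{thm:exit}\,(ii), in some scenario,
\[
\E(Y^*)^2\ge x_-^2\big(1-2\exp(-\lambda^{\eta/2}/K)\big)=x_-^2-o(1).
\]
Finally, (\ref{approx}) gives $\E(\cE^\eps)=\eps\,\E(Y^*)^2+O(\eps^{3/2}\sqrt\lambda)$, uniformly in the scenario. Since $\eta$ is arbitrary, the expansion follows. The proof for deterministic scenarios is the same.
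\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
Suppose one $\Sigma\in\cS$ attains $h$ on all of $E$, which is always the case if $\dim E=1$. Then $N(z)=|A^Tz|_\Sigma^2$ on $E$, and $\Sigma$ may replace the selection in (\ref{defJ}). Integration by parts gives $\cD=0$, so $\kappa=1$.

Now let $\dim E=2$. Choose linear coordinates on $E$ in which $\Pi$ consists of the points $\mathbf e(\psi)=(\cos\psi,\sin\psi)$ and $O_s\mathbf e(\psi)=\mathbf e(\psi+\omega s)$ with $\omega>0$. Put $g(\psi)=h(\mathbf e(\psi))$ and $g_\perp(\psi)=|\mathbf e'(\psi)|^2_{\Sigma(\mathbf e(\psi))}$. Almost everywhere $\mathbf e'\cdot\Sigma(\mathbf e)\mathbf e=g'/2$. Inserting this into the definitions and integrating by parts, we find
\begin{equation}\label{planar}
\begin{aligned}
N(\mathbf e(\psi))&=\gamma^2g(\psi)-\gamma\omega g'(\psi)+\omega^2g_\perp(\psi),\\
J(\mathbf e(\psi))&=(\gamma^2+\omega^2)\int_0^\infty e^{-2\gamma s}g(\psi+\omega s)\,ds-\frac\omega2g'(\psi).
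\end{aligned}
\end{equation}
Denoting averages over $\psi$ by a bar, we obtain
\[
2\gamma\int\cD\,d\pi=\int(2\gamma J-N)\,d\pi=\omega^2(\bar g-\bar g_\perp).
\]
For any $\Sigma\in\cS$, the trace of the form $|\cdot|_\Sigma^2$ on $E$ is twice its average over the circle. It is therefore at most $2\bar g$, with equality only if $\Sigma$ attains $h$ on all of $E$. For $\Sigma(\mathbf e(\psi))$ this trace is $g(\psi)+g_\perp(\psi)$. If $\kappa=1$, then $\bar g_\perp=\bar g$ by Lemma \ref{lem:J}, so equality holds for some $\psi$.
\end{proof}

\begin{remark}\label{rem:ratio}
For constant coefficients, the largest limiting variance is $\varrho_0=\max_{\Sigma\in\cS}\int_0^\infty|p|_\Sigma^2\,ds$. We have
\[
\varrho_0\le\varrho\le n\varrho_0 .
\]
The second inequality follows from an argument of Kiefer and Wolfowitz \cite{KW}. Let $\Sigma_0$ maximise, over the convex hull of $\cS$, the determinant on the span of the ranges of all $\Sigma\in\cS$. On that space, optimality gives $\operatorname{tr}(\Sigma_0^{-1}\Sigma)\le n$, and hence $\Sigma\le n\Sigma_0$, for all $\Sigma\in\cS$. Section \ref{sec:iso} shows that the factor $n$ is sharp for even $n$.
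\end{remark}

\begin{remark}
The convergence proof in \cite{BHK} quotes an $O(\eps)$ bound for the mean squared maximal error at a fixed coefficient and transfers it to $\Eh$. Theorem \ref{thm:err} confirms convergence to zero under our assumptions. It also shows that a logarithm is needed, as Gaussian theory predicts, and that the worst case cannot in general be read off from fixed coefficients.
\end{remark}

\section{Explicit illustration}\label{sec:ex}

In this section we evaluate $\kappa$ for a continuous and for a finite uncertainty set.

\subsection{Noise of unknown direction}\label{sec:iso}

Let $C_2$ range over the unit sphere of $\R^n$, let $A=-\gamma I+\Omega$ with $\Omega$ skew-symmetric, and let $|c|=1$. Then $h(\zeta)=|\zeta|^2$, and the unique maximiser is the projection onto $\zeta$. So (A1) and (A2) hold, $\varrho=1/(2\gamma)$, and on $\Pi$
\[
N(z)=\gamma^2,\qquad J(z)=\int_0^\infty|p_z'|^2\,ds=\frac{\gamma^2+|\Omega c|^2}{2\gamma}.
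\]
Therefore
\[
\kappa=\frac{\gamma^2}{\gamma^2+|\Omega c|^2}.
\]
For the oscillator (\ref{osc}) this is the squared damping ratio $\mathsf d^2$.

The constant $\varrho_0$ is the largest eigenvalue of $\int_0^\infty pp^T\,ds$. For (\ref{osc}) it equals $(1+\mathsf d)/(4\gamma)$, and the corresponding eigenvector is not orthogonal to $c$. Theorem \ref{thm:err} and Proposition \ref{prop:crit}, applied to this single direction, complete the table in Section \ref{sec:motiv}.

If $n$ is even, $\Omega$ has $n/2$ distinct positive frequencies, and $c$ has equal weight in their planes, then $2\gamma\int_0^\infty pp^T\,ds\to I/n$ as $\gamma\to0$. Hence $\varrho/\varrho_0\to n$.

\subsection{Two competing noise models}

Let $A$ be given by (\ref{osc}), let $|c|=1$, and suppose that a unit noise enters either the first or the second fast variable. Then $g(\psi)=\frac12(1+|\cos2\psi|)$. Along $p_z(s)$, the maximiser switches at intervals of length $\pi/(2\omega)$. Between switches $\frac d{ds}J(p_z)=-N(p_z)$, and at a switch $g'$ jumps from $-1$ to $1$. By (\ref{planar}), the values of $J$ on the unit circle just before and just after a switch are $\frac\omega4(\chi+2)$ and $\frac\omega4(\chi-2)$, where
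\[
\chi=\beta+\frac1\beta+\coth\frac{\pi\beta}2,\qquad\beta=\frac\gamma\omega .
\]
Over one switching period, $\log J(p_z)$ decreases by $\pi\beta$ in total. Subtracting the jump gives
\[
\kappa=1-\frac1{\pi\beta}\log\frac{\chi+2}{\chi-2}.
\]
The exponent tends to $1$ for strong damping, is about $0.51$ at $\gamma=\omega$, and tends to $(\pi-2)/(\pi+2)$ for weak damping. Two candidate models are thus enough to produce the anomaly.

\section{Conclusions}\label{sec:sum}

Under (A1) and (A2), we have determined the worst-case pathwise reduction error of a scalar output of a linear slow-fast system up to $o(\eps\log\log\eps^{-1})$. Its leading term is attained by deterministic time-dependent coefficients. Its second term is governed by the Kramers exponent $\kappa$. When $\kappa<1$, access to the state raises the worst-case rate of large errors by the factor $x^{\kappa+o(1)}$.

Several questions remain open. We have identified the power in the prefactor, but not the factor $x^{o(1)}$. Outputs with $h(c)=0$, for which $c\cdot Y$ is differentiable, are not covered, and neither are nonlinear fast dynamics. Since $\kappa$ is generated in the early part of an excursion, we expect a similar anomaly for small-noise exit from a nonlinear stable focus, but we have not proved this.

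\appendix

\section{Equidistribution}\label{app:avg}

We use the notation (\ref{grid}).

\begin{lemma}\label{lem:avg}
For all $S>0$ outside a countable set, the following holds. Let the numbers $f_k(x)$, $0\le k<k_*$, be bounded above uniformly for large $x$, and let $f\in L^\infty(\pi)$. Suppose that, for almost every $z$, $\limsup f_k(x)\le f(z)$ along every sequence with $x\to\infty$, $k\to\infty$ and $z_k\to z$. Then
\[
\limsup_{x\to\infty}\frac1{\log x}\sum_{k<k_*}f_k(x)\le\frac1{\gamma S}\int_\Pi f\,d\pi .
\]
\end{lemma}

\begin{proof}
The flow $O_s$ is a minimal linear flow on a torus. By Weyl's criterion, the points $O_{kS}z_*$ are equidistributed with respect to $\pi$ for all but countably many $S$. By (\ref{jordan}), so are the $z_k$. Fix a sequence $x\to\infty$ and let $k$ be uniformly distributed on $\{0,\dots,k_*-1\}$. The law of $(z_k,(1+k)^{-1})$ converges to $\pi\otimes\delta_0$. Realise this convergence almost surely by Skorokhod's theorem, apply Fatou's lemma, and use $k_*\sim(\gamma S)^{-1}\log x$.
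\end{proof}

\section{The regularity assumption}\label{app:reg}

\begin{proposition}
Assumption \textup{(A2)} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\dim E=1$;
\item[(b)] $\dim E=2$ and $\cS$ is finite;
\item[(c)] $\cS(z)$ is a single point for $\pi$-almost every $z$.
\end{enumerate}
If $\Theta$ is semialgebraic, then \textup{(A2)} holds for Lebesgue-almost every Hurwitz matrix $A$ and every $c\ne0$.
\end{proposition}

\begin{proof}
Suppose that all $\Sigma\in\cS(z)$ define the same quadratic form on $E$. Then the convex function $h|_E$ has a unique subgradient at $z$. Moreover $N$ is continuous at $z$, because $A^Tz\in E$ and limits of maximisers at $\zeta\to z$ lie in $\cS(z)$. This covers (a) and (c). It also covers (b), since two distinct quadratic forms on a plane agree on at most two lines.

A closed-valued semialgebraic set-valued map on $\R^n$ is continuous outside a semialgebraic set of dimension less than $n$ \cite{DP}. Hence the discontinuity points of $\zeta\mapsto\cS(\zeta)$ form a cone, independent of $A$, that lies in the zero set of a nonzero polynomial. Off this cone $N$ is continuous, whatever $A$ is.

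For almost every $A$, the eigenvalues are simple and only conjugate ones share a real part, so that $\dim E\le2$. Lebesgue measure is invariant under orthogonal conjugation, so for almost every $A$ the polynomial does not vanish identically on any plane associated with a conjugate pair of eigenvalues of $A^T$. If $\dim E=2$, the cone therefore meets $\Pi$ in a null set, and the convex homogeneous function $h|_E$ is differentiable at almost every point of $\Pi$. If $\dim E=1$, case (a) applies.
\end{proof}

\end{document}
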